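# CapsAndCoins: Algorithm Configuration Below the $1/(\varepsilon^2\delta)$ Barrier, and the Optimality of Impatience

Claude

*Autonomous unpublished manuscript*

## Abstract

A configurator with guarantees returns a configuration and a timeout that solve all but a $\delta$-fraction of the instances, in mean time within $1+\varepsilon$ of the top $\gamma$-quantile OPT of a pool. Known procedures need worst-case time of order $\mathrm{OPT}/(\varepsilon^2\delta\gamma)$, a rate regarded as optimal. We show that if a coin may choose between two timeouts, then $\mathrm{OPT}/(\delta(\varepsilon+\delta)\gamma)$ suffices on every problem, up to logarithmic factors. No other output, not even a portfolio, does better. We then determine how impatient a configurator can be. On a stream of instances, always running the configuration with the smallest average time so far stays within $1+\varepsilon$ of OPT forever, with high probability. The number of instances it leaves unsolved is optimal within a factor $1+\varepsilon$ among procedures that give each instance to one configuration, and within $2(1+\varepsilon)$ among all procedures.

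## 1 Introduction

The speed of a SAT or MIP solver depends heavily on its parameters. *Algorithm configuration* is the search for a setting that is fast on a given distribution of instances. The search pays for each observation with the time it takes to make it, so it must decide how much evidence to collect before giving up on a run or on a configuration.

Heuristics such as ParamILS [13] and SMAC [14] collect very little, and may drop a configuration after one run. Procedures with guarantees collect far more. Structured Procrastination (SP) [16], its successor SPC [17], LeapsAndBounds (LAB) [20] and CapsAndRuns (CAR) [21] can spend time of order $\mathrm{OPT}/(\varepsilon^2\delta)$ on each configuration, and Kleinberg et al. [16] proved a matching lower bound. ImpatientCapsAndRuns (ICAR), due to Weisz et al. [22], narrowed the gap by screening out clearly bad configurations. It still pays the full price for the rest. Their work leaves two questions. Is that price necessary for what the user is promised, namely a small mean runtime and few unsolved instances? And can a procedure as impatient as the heuristics be optimal?

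We answer both. The lower bound of [16] requires the returned timeout to be a single number. Our procedure CapsAndCoins returns one configuration and at most two timeouts, chosen between by a coin. It makes the same two promises as ICAR, against a stronger benchmark, and its worst-case time is smaller by a factor of at least $1/\varepsilon$, up to logarithms. The new rate is optimal for every form of output. Under the original single-timeout definition, the same procedure saves a factor $1/\varepsilon$ unless runtimes concentrate near their $\delta$-quantile.

For the second question we analyze KeepPace, which works directly on the user's stream of instances. It has no confidence bounds, and it sets a configuration aside as soon as its average time exceeds that of another, even during its first run. It keeps both promises after $O(1/(\varepsilon\delta\gamma))$ instances at fixed confidence, with no training phase. We prove that its backlog of unsolved instances is optimal, almost to the constant.

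Several lines of work are related. Utilitarian configuration [8, 9, 10] optimizes a bounded utility in place of runtime, and AC-Band [5] compares configurations by races, so their guarantees concern other objectives. Bandits with interruptible tasks [6, 18] maximize reward per unit time. Greedy rules for many-armed bandits were studied in [3, 1]. From Bayati et al. [1] we take the idea of looking for one arm whose running mean never crosses a threshold. They assume subgaussian rewards, which we avoid by using the inequality form of the ballot theorem [19]. Our speedup resembles the fast rates obtained from abstention in classification [4].

Section 2 gives the model, Section 3 the algorithms, and Section 4 the lower bounds. Full proofs are in the appendices.

## 2 The Model

As in [16, 22], a problem is a triple $(\Pi,\Gamma,R)$. Configurations $i$ are drawn from $\Pi$, instances $j$ are drawn from $\Gamma$, and $R(i,j)\in[0,\infty]$ is the runtime. A procedure may sample both distributions and may pause and resume runs. It learns about the problem only through runs. Its *work* is their total duration.

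Let $S_i(t)=\Pr_{j\sim\Gamma}(R(i,j)>t)$ and $t_\delta(i)=\inf\{t\ge0:S_i(t)\le\delta\}$. The $\delta$-capped mean and its top $\gamma$-quantile are
$$R^\delta(i)=\int_0^{t_\delta(i)}S_i(t)\,dt,\qquad \mathrm{OPT}^\gamma_\delta=\inf\Big\{x:\Pr_{i\sim\Pi}(R^\delta(i)\le x)\ge\gamma\Big\}.$$
The uncapped benchmark is $\mathrm{OPT}^\gamma=\mathrm{OPT}^\gamma_0$. Whichever benchmark a statement uses is assumed positive and finite.

**Definition 1** (competitiveness). *Let $\tau\in[0,\infty)$ be a possibly random timeout, independent of $j\sim\Gamma$. The pair $(i,\tau)$ is $(\varepsilon,\delta)$-competitive with $B$ if*
$$\Pr(R(i,j)>\tau)\le\delta\qquad\text{and}\qquad \mathbb E\min\{R(i,j),\tau\}\le(1+\varepsilon)B .$$

A configuration is $(\varepsilon,\delta,\gamma)$-optimal in the sense of [22] exactly when some *constant* timeout makes it competitive with $\mathrm{OPT}^\gamma_{\delta/2}$.

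When we allow a random timeout, we allow the benchmark one too. For a nonincreasing, right-continuous function $S\ge0$, put
$$V^\delta(S)=\inf\Big\{\mathbb E\int_0^\tau S(t)\,dt\;:\;\mathbb E S(\tau)\le\delta\Big\}.$$
We write $V_{\rm fix}$ when $\tau$ ranges over constants and $V_{\rm ran}$ when it ranges over random variables. Both are monotone in $S$, and $V^\delta_{\rm fix}(S_i)=R^\delta(i)$. Let $\underline R^\delta(i)=V^\delta_{\rm ran}(S_i)$, and let $\underline{\mathrm{OPT}}^\gamma_\delta\le\mathrm{OPT}^\gamma_\delta$ be its top $\gamma$-quantile.

In the *stream* version of the problem, the sampled instances are the user's own workload, and the procedure opens them one at a time. At any moment, let $N$ be the number opened, $W$ the work so far, and $Q$ the number opened but not yet solved. The procedure *sustains pace $v$ with backlog $\beta N+n$* if it opens infinitely many instances and, at all times,
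$$W\le vN\qquad\text{and}\qquad Q\le\beta N+n .$$

## 3 The Algorithms

### 3.1 CapsAndCoins

The procedure has a *random* mode, with $V=V_{\rm ran}$, and a *fixed* mode, with $V=V_{\rm fix}$. Its outer structure is borrowed. Like LAB it doubles a guess $T$, like CAR it runs instances in parallel, and like SPC it refines the configuration whose lower bound, computed from the empirical distribution, is smallest. The gain comes from the way it certifies a configuration.

**Algorithm 1** CapsAndCoins$(\varepsilon,\delta,\gamma,\zeta,T_0)$

1. Draw $n=\lceil\ln(1/\zeta)/\gamma\rceil$ configurations. Draw instances $j_1,j_2,\dots$ as needed.
2. For $T=T_0,2T_0,4T_0,\dots$:
   - For each $i$, set $m_i\leftarrow1$ and $(L_i,U_i,\tau_i)\leftarrow\text{Probe}(i,1,T)$.
   - While $\min_iL_i\le T$:
     - Select an $i$ minimizing $L_i$.
     - If $U_i\le(1+\varepsilon)L_i$, return $(i,\tau_i)$.
     - Otherwise double $m_i$ and set $(L_i,U_i,\tau_i)\leftarrow\text{Probe}(i,m_i,T)$.

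**Algorithm 2** Probe$(i,m,T)$

1. Run $i$ on $j_1,\dots,j_m$ in parallel until all finish or the work reaches $21Tm$. Let $u$ be the duration of the longest run.
2. For $t\le u$, let $\hat S(t)$ be the fraction of these instances with runtime above $t$. Put $\alpha=\sqrt{\ln(4nm^2/\zeta)/m}$ and
$$S^-(t)=\Big(\sqrt{\hat S(t)}-\alpha\Big)_+^2\,\mathbf 1\{t<u\},\qquad S^+(t)=\Big(\sqrt{\hat S(\min\{t,u\})}+\alpha\Big)^2 .$$
3. Return $L=V^{\delta/2}(S^-)$, $U=V^\delta(S^+)$, and a timeout attaining $U$ if $U<\infty$.

Since $S^\pm$ are step functions, timeouts can be restricted to $0$, $u$ and the observed completion times. In random mode, $L$ and $U$ are then values of linear programs over nonnegative weights with two constraints. Each has an optimal timeout taking at most two values.

**Theorem 1.** *Let $\varepsilon\in[0,1/3]$, $\delta\in(0,1/5]$, $\gamma\in(0,1)$ and $\zeta\in(0,1/3)$. With $B$ as below, call $i$ a contender if $R^{0.35}(i)\le3B$, and let $F$ be the $\Pi$-probability of the contenders.*

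*(a) In random mode, let $B=\underline{\mathrm{OPT}}^\gamma_{\delta/2}$ and $H=\dfrac1{\delta(\varepsilon+\delta)}$.*

*(b) In fixed mode, assume $\varepsilon>0$, and let $B=\mathrm{OPT}^\gamma_{\delta/2}$ and $H=\dfrac1{\varepsilon\delta(\varepsilon+c)}$. Here $c\in[0,1]$ is any number such that every contender has $t_{0.6\delta}(i)\ge(1+c)\,t_{0.9\delta}(i)$.*

*In either mode, for any $T_0\in(0,B]$, with probability at least $1-3\zeta$, CapsAndCoins returns a pair that is $(\varepsilon,\delta)$-competitive with $B$, using work*
$$O\Big(\frac B\gamma\,(1+FH)\,\ln\frac1\zeta\,\ln\frac H{\gamma\zeta}\Big).\tag{1}$$

**Discussion.** *(i)* The main term in the bound for ICAR [22, Theorem 1] is $F'\,\mathrm{OPT}^\gamma_{\delta/2}/(\varepsilon^2\delta\gamma)$, where $F'\ge F$ is defined with 38 in place of 3. Part (a) improves it by a factor $(\varepsilon+\delta)/\varepsilon^2$, with no assumption on the runtimes. It even permits $\varepsilon=0$.

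*(ii)* Part (b) uses exactly the definition of [22], and the procedure does not need to know $c$. The value $c=0$ is always valid and gives the old rate. For mixtures of exponentials, $-\ln S_i$ is concave and nonnegative, so $t_{0.6\delta}\ge t_{0.9\delta}\ln(0.6\delta)/\ln(0.9\delta)$. We may then take $c=1/(3\ln(1/\delta))$, which gives $H=\tilde O(1/(\varepsilon\delta))$. For Pareto runtimes of bounded index, $c$ is a constant.

*(iii)* ICAR also pays $\mathrm{OPT}^{\gamma_k}_{\delta/2}/\gamma_k$ for a sequence of coarser quantiles $\gamma_k$. These terms can be infinite, and they are absent from (1). We need a lower bound $T_0$ instead, but its value does not enter (1).

*(iv)* The variance-dependent bound of CAR [21], which ICAR inherits, can be smaller than (1) on easy problems. Theorem 1 gives its improvement even when the relative variance has the worst possible order, $1/\delta$.

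**Insights into the algorithm and proof sketch.** Consider the time at which a fraction $x$ of the runs is still going. With $m$ samples, we know $x$ to relative error about $1/\sqrt{mx}$. Making this at most $\varepsilon$ down to $x=\delta$ requires $m=1/(\varepsilon^2\delta)$.

A random timeout can offset the error without measuring it. By that time, abandon a fraction $(1/\sqrt{mx}-\varepsilon)_+$ of the surviving runs. This cancels any underestimate of the mean beyond $1+\varepsilon$. The extra probability of failure is
$$\int_0^1\Big(\frac1{\sqrt{mx}}-\varepsilon\Big)_+dx\le\min\Big\{\frac2{\sqrt m},\frac1{m\varepsilon}\Big\},$$
which is $O(\delta)$ once $m\ge1/(\delta(\varepsilon+\delta))$. In fixed mode, the gap between the two quantiles pays for the error instead.

### 3.2 KeepPace

CapsAndCoins protects every good configuration with confidence bounds. In an infinite pool good configurations are replaceable, so this protection can be dropped. KeepPace selects by smallest average time, as SP does, but omits SP's initial queue of about $1/\varepsilon^2$ instances per configuration.

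**Algorithm 3** KeepPace$(n,\beta)$

1. Create threads $a=1,\dots,n$ with independent configurations $i_a\sim\Pi$. Thread $a$ records its work $w_a$, the number $k_a$ of instances it has opened, and the number $q_a$ of these that are unsolved.
2. Whenever $q_a\le\beta k_a$, thread $a$ immediately opens the next instance.
3. At all other times, take the thread with the smallest $w_a/k_a$. Run its configuration on its unsolved instance that has received the least time. Ties share the processor.

When $\beta=0$, each thread simply works on one instance at a time.

**Theorem 2.** *Let $\varepsilon>0$, $\gamma,\zeta\in(0,1)$ and $\beta\in[0,1)$. Let either $\delta_0=0$ and $\theta=1$, or $0<\delta_0<\beta$ and $\theta=1-\delta_0/\beta$. If*
$$n\ge\frac{(1+\varepsilon)\ln(1/\zeta)}{\theta\,\varepsilon\gamma},$$
*then with probability at least $1-\zeta$, KeepPace sustains pace $(1+\varepsilon)\mathrm{OPT}^\gamma_{\delta_0}$ with backlog $\beta N+n$.*

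**Discussion.** *(i)* With $\beta=\delta_0=0$, at most $n$ instances are unsolved at any time, however long the stream. The bound on the work includes all exploration and has no additive term. Good configurations need only have finite means, and the others may never halt.

*(ii)* For the benchmark of [22], take $\delta_0=\delta/2$ and $\beta=3\delta/4$. The unsolved fraction is at most $\delta$ once $N\ge4n/\delta$, which is about $12(1+\varepsilon)\ln(1/\zeta)/(\varepsilon\delta\gamma)$. By comparison, a search costing $\mathrm{OPT}/(\varepsilon^2\delta\gamma)$ falls to an $\varepsilon$-fraction of the total work only after $1/(\varepsilon^3\delta\gamma)$ instances.

*(iii)* Threads proposed by a model or a local search may be added at any time. The proof is unaffected, except that each adds one to the backlog.

**Insights into the algorithm and proof sketch.** The running average of nonnegative i.i.d. variables with mean $\mu$ stays at or below $(1+\varepsilon)\mu$ forever with probability at least $\varepsilon/(1+\varepsilon)$, whatever their tails. So among about $1/(\varepsilon\gamma)$ threads, one never falls behind this pace. That thread caps the average time of every other.

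## 4 Lower Bounds

Since a second timeout saves a factor $1/\varepsilon$, richer outputs might be expected to save more. They do not. A *solver* is any randomized rule that runs configurations on a fresh instance, in any order or interleaving, until one finishes or the rule gives up. Definition 1 applies to its failure probability and its mean total time.

**Theorem 3.** *Let $\varepsilon\in[0,1/3]$, $\delta\in(0,1/5]$, $\zeta\in(0,1/16)$ and $0<400\gamma\le F\le1$. Suppose that on every problem, a procedure has probability at most $\zeta$ of returning a solver that is not $(\varepsilon,\delta)$-competitive with $\mathrm{OPT}^\gamma$. Then there is a problem in which only a fraction $F$ of the configurations ever halt, and on which, with probability at least $1/2$, the procedure does not return within work*
$$\frac{F\,\mathrm{OPT}^\gamma}{600\,\gamma\,\delta(\varepsilon+\delta)}\ln\frac1{16\zeta}.$$

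The uncapped benchmark is the easiest one to compete with. Hence the term $BFH/\gamma$ in Theorem 1(a) is optimal up to logarithms throughout this range of $F$. Taking $F=1$ shows that the worst-case cost of configuration is
$$\tilde\Theta\Big(\frac{\mathrm{OPT}}{\gamma\,\delta(\varepsilon+\delta)}\Big).$$
In the hard problem every contender has concave $-\ln S_i$. So for $\delta\le\varepsilon$, the rate of Theorem 1(b) on such problems is also optimal up to logarithms.

**Theorem 4.** *Let $\varepsilon>0$ and $\gamma,\zeta\in(0,1)$. Suppose that on every problem, with probability at least $1-\zeta$, a procedure sustains pace $(1+\varepsilon)\mathrm{OPT}^\gamma$ with backlog $\beta N+n$.*

*(a) If $\beta=0$ and each instance is committed to one configuration when it is opened, then*
$$n\ge\frac{\ln(1/\zeta)}{\gamma\ln(1+\varepsilon)}\ge\frac{\ln(1/\zeta)}{\varepsilon\gamma}.$$

*(b) For any procedure, and any $0\le\beta<\varepsilon/(1+\varepsilon)$,*
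$$n\ge\Big(1-\frac{\beta(1+\varepsilon)}\varepsilon\Big)\frac{\ln(1/\zeta)}{2\varepsilon\gamma}.$$

Thus, for $\beta=0$ and up to rounding, no procedure of type (a) improves on the backlog of KeepPace by more than a factor $1+\varepsilon$. No procedure at all improves on it by more than $2(1+\varepsilon)$.

## 5 Conclusions

For $\delta\le\varepsilon$, a near-optimal mean runtime with few unsolved instances costs $\mathrm{OPT}/(\varepsilon\delta\gamma)$, up to logarithms. The further factor $1/\varepsilon$ in earlier bounds is the price of a constant timeout, and is needed only when runtimes concentrate near the cap. On a stream, complete impatience is essentially the best policy.

The results have limitations. We report no experiments, and the constants in Theorem 1 are not optimized. The factor $1+\varepsilon$ in Theorem 2 relies on pausing runs at no cost. Like [22], we compete with a quantile of $\Pi$ and do not exploit structure in the parameter space.

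## Broader Impact

Faster configuration saves computation. A random timeout sometimes abandons a run that would soon have finished, which matters if particular instances must be solved.

## A Proof of Theorem 1

Lemma 5 gives a standard confidence band of Berk–Jones type [2]. Lemma 6 is the main step: it turns an optimistic timeout for $S^-$ into a safe one for $S^+$. Lemma 7 does the same for constant timeouts. These lemmas bound how often each sample size is doubled. Standard inequalities are collected in Appendix D.

**Lemma 5.** *There is an event $E_1$ with probability at least $1-\zeta$ on which every call to Probe satisfies $|\sqrt{\hat S(t)}-\sqrt{S_i(t)}|\le\alpha$ for all $t\le u$. On $E_1$, we have $S^-\le S_i\le S^+$ everywhere.*

*Proof.* Fix $i$ and $m$, and consider the empirical survival function of the $m$ uncapped runtimes. It does not depend on $T$. By the quantile transform it can be written as $\Phi(S_i(t))$, where $\Phi(x)$ is the fraction of $m$ independent uniform variables lying below $x$.

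Suppose that $\Phi(x)=k/m$ and $\sqrt{k/m}>\sqrt x+\alpha$ for some $x$. Then $\Phi(x_k)\ge k/m$ at $x_k=(\sqrt{k/m}-\alpha)^2$. By the Chernoff bound, this has probability at most $e^{-m\alpha^2}$ for each of the at most $m$ relevant values of $k$. Deviations in the other direction are handled in the same way, at the points $(\sqrt{k/m}+\alpha)^2<1$.

The failure probability is therefore at most $2me^{-m\alpha^2}=\zeta/(2nm)$. Sum over $m=1,2,4,\dots$ and over the $n$ configurations. For the last claim at $t\ge u$, use $S^-(t)=0$ and $S_i(t)\le S_i(u)$. ∎

We use two deterministic facts about a call to Probe. First,
$$\sqrt{S^+(t)}\le\sqrt{S^-(t)}+2\alpha\qquad\text{for }t<u.\tag{2}$$
Second, suppose that $\hat S(u)>0$ and that $\sqrt{\hat S}\ge3\alpha$ on $[0,u)$. Then the budget was exhausted, so $\int_0^u\hat S=21T$. Also $S^-\ge\frac49\hat S$ on $[0,u)$. Hence
$$\int_0^uS^-(t)\,dt\ge9T.\tag{3}$$

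**Lemma 6** (thinning the tail). *Let $\varepsilon'\in[0,1]$ and $\delta'\in[\delta,1]$. Suppose a call to Probe has $\ell:=V^{\delta/2}_{\rm ran}(S^-)\le T$ and $\alpha^2\le2^{-13}\delta'(\varepsilon'+\delta')$. Then $V^{\delta'}_{\rm ran}(S^+)\le(1+\varepsilon')\ell$.*

*Proof.* Let $\sigma$ be a random timeout attaining $\ell$. The function
$$G(x)=\min\Big\{1,\frac{(1+\varepsilon')\,x}{(\sqrt x+2\alpha)^2}\Big\}$$
is nondecreasing, and $G(0)=0$. Let $Z$ be uniform on $(0,1)$ and independent of $\sigma$. Define
$$\xi=\min\{t:G(S^-(t))\le Z\},\qquad\tau=\min\{\sigma,\xi\}.$$
Then $\tau\le\xi\le u$ and $\Pr(\xi>t)=G(S^-(t))$.

*Mean time.* By (2) and $G(0)=0$, we have $G(S^-(t))S^+(t)\le(1+\varepsilon')S^-(t)$ for every $t$. So
$$\mathbb E\int_0^\tau S^+=\int_0^\infty\Pr(\sigma>t)\,G(S^-(t))\,S^+(t)\,dt\le(1+\varepsilon')\ell .$$

*Failures before $u$.* If $S^-(\xi)>x$, then $G(x)\le Z$, which has probability $1-G(x)$. Since $1+\varepsilon'\ge e^{2\varepsilon'/3}$,
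$$\frac{1+\varepsilon'}{(1+2\alpha/\sqrt x)^2}\ge e^{2\varepsilon'/3-4\alpha/\sqrt x}\ge1+\frac{2\varepsilon'}3-\frac{4\alpha}{\sqrt x}.$$
Therefore
$$\mathbb ES^-(\xi)\le\int_0^1\Big(\frac{4\alpha}{\sqrt x}-\frac{2\varepsilon'}3\Big)_+dx\le\min\Big\{8\alpha,\frac{24\alpha^2}{\varepsilon'}\Big\}\le\frac{\delta'}8 .$$
The last step uses the first term if $\varepsilon'\le\delta'$, and the second otherwise. It follows that $\mathbb ES^-(\tau)\le\mathbb ES^-(\sigma)+\mathbb ES^-(\xi)\le5\delta'/8$. We also have $2\alpha\le\sqrt{\delta'}/32$. By (2) and Minkowski's inequality,
$$\mathbb E\big[S^+(\tau)\mathbf 1\{\tau<u\}\big]\le\Big(\sqrt{\tfrac58}+\tfrac1{32}\Big)^2\delta'\le\tfrac34\delta'.$$

*Failures at $u$.* Let $w=\Pr(\sigma\ge u)$, so that $\Pr(\tau=u)\le w$. It remains to show that $wS^+(u)\le\delta'/4$.

If $\sqrt{\hat S(u)}\le3\alpha$, then $S^+(u)\le16\alpha^2\le\delta'/4$. Otherwise (3) applies and gives $T\ge\ell\ge9Tw$, so $w\le1/9$. In this case we also have $S^-(t)\ge S^+(u)/4$ for all $t<u$. Hence
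$$\frac\delta2\ge\mathbb ES^-(\sigma)\ge\frac{(1-w)S^+(u)}4,$$
and $wS^+(u)\le2\delta w/(1-w)\le\delta/4$. ∎

**Lemma 7.** *Assume $E_1$ and $\varepsilon\in(0,1/3]$, and let $t_{0.6\delta}(i)\ge(1+c)t_{0.9\delta}(i)$ with $c\in[0,1]$. Suppose a call to Probe for $i$ has $L=V^{\delta/2}_{\rm fix}(S^-)\le T$ and $\alpha^2\le2^{-13}\varepsilon\delta(\varepsilon+c)$. Then $V^\delta_{\rm fix}(S^+)\le(1+\varepsilon)L$.*

*Proof.* Note that $2\alpha\le0.023\sqrt\delta$. Let $\sigma=\min\{t:S^-(t)\le\delta/2\}\le u$. Then $L=\int_0^\sigma S^-$. On $[0,\sigma)$ we have $S^->\delta/2$, and hence $\sqrt{\hat S}\ge3\alpha$.

If $\sigma=u$ and $\hat S(u)>0$, then (3) contradicts $L\le T$. So either $\sigma<u$ or $\hat S(\sigma)=0$. In both cases $\sqrt{\hat S(\sigma)}\le\sqrt{\delta/2}+\alpha$, and so
$$S_i(\sigma)\le\big(\sqrt{\delta/2}+2\alpha\big)^2\le0.6\delta .$$
Put $\tau=t_{0.9\delta}(i)$. Then $(1+c)\tau\le\sigma\le u$ and $S^+(\tau)\le(\sqrt{0.9\delta}+2\alpha)^2\le\delta$, so $\tau$ is feasible for $S^+$.

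By (2) and $(x+y)^2\le(1+\varepsilon/2)x^2+(1+2/\varepsilon)y^2$,
$$\int_0^\tau S^+\le\Big(1+\frac\varepsilon2\Big)\int_0^\tau S^-+\frac{12\alpha^2}\varepsilon\,\tau .$$
Since $S^->\delta/2$ on $[0,(1+c)\tau)$,
$$(1+\varepsilon)L\ge\Big(1+\frac\varepsilon2\Big)\int_0^\tau S^-+\frac{\delta(\varepsilon+c)}4\,\tau .$$
The assumption on $\alpha$ gives $12\alpha^2/\varepsilon\le\delta(\varepsilon+c)/4$, which completes the proof. ∎

*Proof of Theorem 1.* If $\mathbb ES_i(\tau)\le0.2$, Markov's inequality shows that $\tau\ge t_{0.35}(i)$ with probability at least $3/7$. Thus $\underline R^{0.2}(i)\ge\frac37R^{0.35}(i)$, and
$$\underline R^{0.2}(i)>B\quad\text{for every non-contender }i.\tag{4}$$

The configurations with $V^{\delta/2}(S_i)\le B$ have probability at least $\gamma$. So with probability at least $1-\zeta$, one of them, $i^*$, is sampled. By (4) they are all contenders, so $F\ge\gamma$ and $nF\ge\ln(1/\zeta)$. The number $X$ of sampled contenders satisfies $\mathbb Ee^X\le e^{(e-1)nF}$, which gives $\Pr(X>3nF)\le\zeta$. From now on assume $E_1$, that $i^*$ exists, and that $X\le3nF$.

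*Correctness.* By Lemma 5, $L_{i^*}\le B$ at all times. So every selected configuration has $L_i\le\min\{T,B\}$. Since $S_i\le S^+$, a returned pair fails with probability at most $\delta$ and has mean time at most $U_i\le(1+\varepsilon)B$.

*Sample sizes.* A selected contender whose last probe had $\alpha^2\le2^{-13}/H$ is returned, by Lemma 6 in random mode and by Lemma 7 in fixed mode.

A non-contender whose last probe had $\alpha^2\le2^{-13}/25$ cannot be selected. Indeed, if it were, then in either mode $V^{\delta/2}_{\rm ran}(S^-)\le L_i\le\min\{T,B\}$. Lemma 6 with $\varepsilon'=0$ and $\delta'=0.2$ would then give $\underline R^{0.2}(i)\le B$, contradicting (4).

Hence, with $\lambda=\ln(nH/\zeta)$, we have $m_i=O(H\lambda)$ for contenders and $m_i=O(\lambda)$ for the others.

*Total work.* The round with guess $T$ therefore ends after work at most
$$21T\sum_i2m_i=O\big(Tn(1+FH)\lambda\big).$$
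A round with $T\ge B$ can end only by returning, because $L_{i^*}\le B$. So the guesses sum to at most $4B$. Substituting $n\le2\ln(1/\zeta)/\gamma$ gives (1). ∎

## B Proof of Theorem 2

A thread opens an instance only when $q_a\le\beta k_a$. So $q_a\le\beta k_a+1$ always holds, and summing gives $Q\le\beta N+n$.

Instances are assigned to threads before anything is observed about them. We may therefore give each thread its own independent sequence of instances in advance. Put $v=(1+\varepsilon)\mathrm{OPT}^\gamma_{\delta_0}$. Consider a thread with configuration $i$ and runtimes $X_1,X_2,\dots$, and let $t=t_{\delta_0}(i)\in[0,\infty]$. Call the thread *steady* if
$$\sum_{l\le k}\min\{X_l,t\}\le vk\ \text{ for all }k,\qquad\text{and}\qquad\sum_{l\le k}\mathbf 1\{X_l>t\}\le\beta k\ \text{ for all }k.\tag{5}$$

*Some thread is steady.* With probability at least $\gamma$ we have $R^{\delta_0}(i)\le\mathrm{OPT}^\gamma_{\delta_0}$. Given such an $i$, the maximal inequality shows that the first event in (5) has probability at least $\varepsilon/(1+\varepsilon)$. It also shows that the second has probability at least $\theta$ when $\delta_0>0$. When $\delta_0=0$, the second holds almost surely.

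Both events are decreasing in the independent variables $X_l$. By Harris's inequality they hold together with probability at least $\theta\varepsilon/(1+\varepsilon)$. The probability that no thread is steady is thus at most
$$\exp\Big(-\frac{n\gamma\theta\varepsilon}{1+\varepsilon}\Big)\le\zeta .$$

*A steady thread keeps the pace.* Suppose it were running an instance that had already received more than $t$ time. By the least-time rule, all its unsolved instances would have runtime above $t$. Then (5) would give $q_a\le\beta k_a$. But a thread runs only when $q_a>\beta k_a$. So none of its instances receives more than $t$ time, and (5) gives $w_a\le vk_a$ at all times.

*All threads keep the pace.* A ratio $w_a/k_a$ increases only while it is the smallest. It is then at most the steady thread's ratio, and so at most $v$. Thus $w_a\le vk_a$ for every $a$, and $W\le vN$. The procedure never idles, so this inequality also forces it to open infinitely many instances. ∎

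## C Proofs of the Lower Bounds

Both proofs use the change-of-measure method of bandit theory (see, e.g., [15]). The pool contains configurations $1,\dots,M$, each either *slow* or *fast*. Under $P_0$ all are slow. Under $P_1$ each is fast independently with probability $g$, and $A$ denotes the fast set.

An *operation* is drawing a configuration or an instance, or continuing some runs until a chosen time or the first completion. We stop the procedure after a bounded number of operations. Its transcript consists of its coins and its observations.

Let $\Lambda_a$ be the likelihood ratio of the transcript when only $a$ is made fast, so that $\mathbb E_0\Lambda_a=1$. In each construction below, the ratio for a fast set $A$ is $\prod_{a\in A}\Lambda_a$. Hence
$$\frac{dP_1}{dP_0}=\prod_a(1-g+g\Lambda_a).\tag{6}$$
Given the transcript, under $P_1$ the configurations are fast independently, with probabilities $g\Lambda_a/(1-g+g\Lambda_a)$. By concavity of the logarithm,
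$$-\ln(1-g+gx)\le-g\ln x .\tag{7}$$

Suppose the informative runtimes are independent exponentials, with rate $r$ if slow and $r'$ if fast. Let $d_a$ count the instances on which $a$ has completed such a run. Let the *exposure* $e_a$ be the sum, over informative instances, of the longest time for which $a$ has run on each. The censored exponential likelihood gives $\Lambda_a=(r'/r)^{d_a}\exp(-(r'-r)e_a)$. Memorylessness gives $\mathbb E_0d_a=r\,\mathbb E_0e_a$. Therefore
$$\mathbb E_0[-\ln\Lambda_a]=\big(r'-r-r\ln(r'/r)\big)\,\mathbb E_0e_a .\tag{8}$$
The exposures sum to at most the work.

### C.1 Proof of Theorem 3

Put $s=\varepsilon+\delta\le8/15$, $\Delta=8s$, $p=\delta/s$ and $g=2\gamma/F\le1/200$. Each of the $M$ configurations has $\Pi$-mass $F/M$. The remaining mass is on a configuration that never halts.

An instance is *hard* with probability $p$, and we add this label to the transcript. On other instances, all $M$ configurations take time $0$. On a hard instance their runtimes are independent exponentials, with rate $1$ if slow and $1+\Delta$ if fast.

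Under $P_0$ we have $\mathrm{OPT}^\gamma=p$. If $|A|\ge gM/2$, then $\mathrm{OPT}^\gamma=p/(1+\Delta)$. Choose $M$ so large that $P_1(|A|<gM/2)\le\zeta$.

*A competitive solver must use fast configurations.* Fix a solver. Let $y_a(A)$ be the expected exposure it gives to $a$ on one hard instance, and let $y_a=y_a(\emptyset)$. Its probability of solving that instance is
$$\sum_ay_a(A)+\Delta\sum_{a\in A}y_a(A).$$
In particular, $\sum_ay_a\le1$. Given its coins, a solver follows a fixed schedule until a run finishes. Speeding up configurations only stops it earlier, so $y_a(A)\le y_a$.

Suppose that $|A|\ge gM/2$ and the solver is competitive. Then its success probability on a hard instance is at least $1-\delta/p=1-s$, and $\sum_ay_a(A)\le(1+s)/(1+\Delta)$. Hence
$$\sum_{a\in A}y_a\ge\frac1\Delta\Big(1-s-\frac{1+s}{1+8s}\Big)=\frac18\Big(\frac7{1+8s}-1\Big)\ge\frac1{25}.\tag{9}$$

*A short search cannot find them.* Suppose that under $P_0$ the procedure returns within work $W_0$ with probability above $1/2$. Stop it at work $W_0$ or after $J$ operations. Choose $J$ so large that the event $E$ that it has returned satisfies $P_0(E)\ge1/2$. By the hypothesis of the theorem, the $P_1$-probability that $E$ occurs and (9) fails is at most $2\zeta$.

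Condition on a transcript in $E$. Each $a$ with $\Lambda_a\le4$ is fast with probability at most $4g\le1/50$. By Markov's inequality, these configurations contribute less than $1/25$ to $\sum_{a\in A}y_a$ with probability at least $1/2$. Independently, all the others are slow with probability
$$\prod_{a:\Lambda_a>4}\frac{1-g}{1-g+g\Lambda_a}.$$
If both events occur, (9) fails. Multiplying by (6), we obtain
$$\mathbb E_0[Y\mathbf 1_E]\le4\zeta,\qquad\text{where}\quad Y=\prod_a\big(1-g+g\Lambda_a\mathbf 1\{\Lambda_a\le4\}\big).$$
Also $\mathbb E_0Y\le1$ by (6). The log-sum inequality gives
$$\mathbb E_0[-\ln Y]\ge\frac12\ln\frac1{4\zeta}-\ln2=\frac12\ln\frac1{16\zeta}.\tag{10}$$

On the other hand, for every $x>0$,
$$-\ln\big(1-g+gx\mathbf 1\{x\le4\}\big)\le g\big(3(x-1)-4\ln x\big).$$
For $x\le4$ this follows from (7) and $\ln x\le x-1$. For $x>4$ the left side is at most $2g$ and the right side exceeds $3g$. Using $\mathbb E_0\Lambda_a=1$ and (8), we get
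$$\mathbb E_0[-\ln Y]\le4g\big(\Delta-\ln(1+\Delta)\big)W_0\le2g\Delta^2W_0 .$$
Together with (10), this yields
$$W_0\ge\frac{F}{512\,\gamma s^2}\ln\frac1{16\zeta}=\frac{F\,p}{512\,\gamma\,\delta(\varepsilon+\delta)}\ln\frac1{16\zeta}.$$
Since $p=\mathrm{OPT}^\gamma$ in the all-slow problem, that problem has the claimed property. ∎

### C.2 Proof of Theorem 4

Let $\Pi$ be uniform on $\{1,\dots,M\}$, and fix $g\in(\gamma,1)$ and $\zeta'\in(\zeta,1)$. Fast configurations will have mean $1/(1+\varepsilon)$, and slow ones mean $1+\varepsilon$. So the required pace is $1$ whenever $|A|\ge\gamma M$.

Stop the procedure when it has opened $K$ instances, after $J$ operations, or just before it would violate $W\le N$ or $Q\le\beta N+n$. Both inequalities then hold at stopping. Let $E$ be the event that fewer than $K$ instances were opened. For large $M$, and then for $J$ large in terms of $K$ and $M$, the hypothesis gives $P_1(E)\le\zeta'$.

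In each part we find $C$ and $D$, independent of $g,J,K,M$, such that
$$\mathbb E_0N\le C\qquad\text{and}\qquad\sum_a\mathbb E_0[-\ln\Lambda_a]\le D .$$
The first bound gives $P_0(E)\ge1-C/K$. By (6), (7) and the log-sum inequality,
$$gD\ge P_0(E)\ln(1/\zeta')-h(P_0(E)),$$
where $h$ is the binary entropy. Letting $K\to\infty$, $\zeta'\downarrow\zeta$ and $g\downarrow\gamma$ gives
$$\gamma D\ge\ln(1/\zeta).\tag{11}$$

*(a)* Take $0<p<q<1$ with $q=(1+\varepsilon)p$. Runtimes are independent across configurations. A run is either easy, taking time $0$, or hard, taking a geometric number of unit steps.

- For a fast configuration, a run is hard with probability $p$, and each step completes it with probability $q$.
- For a slow configuration, a run is hard with probability $q$, and each step completes it with probability $p$.

The means are $p/q$ and $q/p$, as required. When an instance is opened, we add to the transcript whether it is hard for the configuration it is committed to.

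At stopping, let $x$ count the hard runs, $z$ the steps whose outcome has been observed, and $d$ the hard runs completed. Then $x-d\le n$ and $z\le W\le N$. Under $P_0$ we have $\mathbb E_0x=q\,\mathbb E_0N$ and $\mathbb E_0d=p\,\mathbb E_0z$. So we may take $C=n/(q-p)$.

With $\rho=(1-p)/(1-q)>1$,
$$\prod_a\Lambda_a=\Big(\frac pq\Big)^{x}\rho^{N-x}\Big(\frac qp\Big)^{d}\rho^{-(z-d)}=\Big(\frac p{q\rho}\Big)^{x-d}\rho^{N-z}\ge\Big(\frac p{q\rho}\Big)^{n}.$$
So we may take $D=n\ln((1+\varepsilon)\rho)$. Apply (11) and let $p\to0$, so that $\rho\to1$.

*(b)* Let all runtimes be independent exponentials, with slow rate $r=1/(1+\varepsilon)$ and fast rate $r'=1+\varepsilon$. At stopping, $\sum_ad_a\ge N-Q\ge(1-\beta)N-n$ and $\sum_ae_a\le N$. Taking expectations gives
$$\mathbb E_0N\le C:=\frac n{\varepsilon/(1+\varepsilon)-\beta}.$$
The coefficient in (8) is
$$\frac{2\varepsilon+\varepsilon^2-2\ln(1+\varepsilon)}{1+\varepsilon}\le\frac{2\varepsilon^2}{1+\varepsilon}.$$
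So we may take
$$D=\frac{2\varepsilon^2C}{1+\varepsilon}=\frac{2\varepsilon n}{1-\beta(1+\varepsilon)/\varepsilon},$$
and (11) completes the proof. ∎

## D Standard Inequalities

**Chernoff bound** [12]. Let $\bar X$ be the mean of $m$ independent Bernoulli$(x)$ variables. Then $\Pr(\bar X\ge y)$ for $y\ge x$, and $\Pr(\bar X\le y)$ for $y\le x$, are at most $e^{-m\,\mathrm{kl}(y,x)}$. The Bernoulli relative entropy satisfies $\mathrm{kl}(y,x)\ge(\sqrt y-\sqrt x)^2$.

**Maximal inequality.** For i.i.d. $Y_l\ge0$ and $v>0$,
$$\Pr\big(Y_1+\dots+Y_k>vk\text{ for some }k\big)\le\mathbb EY_1/v .$$
This is Doob's inequality applied to the backwards martingale of sample means [7]; see also [19].

**Harris's inequality** [11]. Two events that are both decreasing in finitely many independent real variables have nonnegative correlation. The statement extends to the events in (5) by restricting to $k\le K$ and letting $K\to\infty$.

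**Log-sum inequality.** Let $Y>0$ with $\mathbb EY\le1$, and let $E$ be an event with probability $x>0$. Jensen's inequality, applied on $E$ and on its complement, gives
$$\mathbb E[-\ln Y]\ge x\ln\frac1{\mathbb E[Y\mathbf 1_E]}-h(x),$$
where $h(x)=-x\ln x-(1-x)\ln(1-x)\le\ln2$.
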